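\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Gm}{\mathcal{G}_m}
\newcommand{\Dm}{\mathcal{D}_m}
\newcommand{\ldp}{\lambda^{\rm dp}}
\newcommand{\lc}{\lambda^{\rm c}}
\newcommand{\mdp}{\mu^{\rm dp}}
\newcommand{\mc}{\mu^{\rm c}}
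\newcommand{\lsup}{\overline{\ell}}
\newcommand{\linf}{\underline{\ell}}
\newcommand{\lcr}{\ell_{\rm cr}}

\begin{document}

\title{A Sharp Well-Posedness Threshold for Dynamic Pricing\\ on a Two-Sided Data Market Platform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bo, Yang and Huang introduced a pricing problem for a platform that buys data from providers and sells data products to consumers. For a bounded provider intensity and a large discount rate, they identified the value function as the unique classical solution of an integro-differential HJB equation. We find the threshold for this conclusion. Assume that the coefficients are continuous, the cost is convex, revenue and cost are $O(|x|^m)$ in the data stock $x$ for some $m\geq1$, and the batch size has a finite $m$-th moment. Assume also that the volume on offer per unit time, divided by the stock, has a limit $\ell\in[0,\infty]$ as the stock grows. Let $\rho$ and $\delta$ be the discount and depreciation rates. The HJB equation has a unique classical solution of order $O(|x|^m)$ for all such revenues and costs if and only if $\rho>m(\ell-\delta)$, or equality holds with $m=1$ and unbounded privacy losses. The solution is then the value function and its feedback prices are optimal. In particular, a bounded intensity allows every $\rho>0$. If $\rho<m(\ell-\delta)$, no such revenue and cost give a unique solution: the value function is either identically infinite or the smallest of a continuum of solutions.
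\end{abstract}

\noindent{\bf Keywords:} Dynamic pricing, data platform, intensity control, HJB equation, non-uniqueness.

\noindent{\bf MSC 2020:} 93E20; 49L20; 45K05.

\section{Introduction}

A data platform can sell the same records many times, and a larger database attracts both more customers and more contributors. Its growth is therefore self-reinforcing, and is held back by the ageing of the data and by the cost of buying and keeping them. A pricing model for such a platform should allow the supply of data to grow with the stock, and should apply to an owner who discounts the future slowly.

The control of arrival intensities through posted prices is classical in revenue management; see \cite{GV94}. For data, \cite{AD19} design a marketplace and \cite{BB22} study the role of an intermediary. Our starting point is the model of \cite{BYH26}, in which a monopolist sets a buying price and a selling price in continuous time. The data stock is an Ornstein--Uhlenbeck process with depreciation rate $\delta$, which jumps upwards whenever a provider accepts the offer. Providers arrive with a state-dependent intensity $\ldp$ and bring batches with law $\nu$. For revenue and cost of order $|x|^m$, Theorems 4.1 and 4.2 of that paper state that the value function is the unique classical solution of the Hamilton--Jacobi--Bellman (HJB) equation with this growth, and that the associated feedback prices are optimal. They require a bounded Lipschitz intensity $\ldp$, a finite $2m$-th moment of $\nu$, regular valuation distributions, and a discount rate
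\begin{align}\label{eq:rho0}
\rho>\frac{\sigma^2}{2}\max\{m-1,1\}+\|\ldp\|_\infty\Big(2^{m/2}\int_0^\infty(1+y^2)^{m/2}\nu(dy)-1\Big),
\end{align}
where $\sigma$ is the volatility. With a quadratic cost, $\rho$ must thus exceed the largest arrival rate of providers.

Unbounded jump rates have been treated in related settings. For Markov decision processes, \cite{GH09} assume a Lyapunov inequality whose growth rate is smaller than the discount rate. For jump diffusions with controlled drift, \cite{ACPZ19} construct a minimal nonnegative solution of the discounted HJB equation under non-explosion and Lyapunov hypotheses. \cite{BC24} give a verification theorem for diffusions with self-exciting jumps. \cite{LWX26} prove a dynamic programming principle with no subcriticality condition, for bounded costs, a finite horizon and uncontrolled Hawkes arrivals. These works give sufficient conditions. Here we obtain a condition that is also necessary, and we describe what happens when it fails.

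We assume throughout that the coefficients are continuous, $\sigma>0$, the cost is convex, revenue and cost are $O(|x|^m)$ with $m\geq1$, and $\nu$ has a finite $m$-th moment and mean $\bar y>0$. The valuations are positive and may have arbitrary laws, apart from the tail condition on willingness to pay used in \cite{BYH26}; see Assumption \ref{ASS}. By a solution we mean a $C^2$ solution of order $O(|x|^m)$. Suppose for this summary that
\[
\ell:=\lim_{x\to+\infty}\frac{\bar y\,\ldp(x)}{x}\in[0,\infty]
\]
exists. Let $f$ be the profit rate, that is, the maximal sales revenue less the operating cost. We prove three results.

First, the HJB equation has a unique solution for every such $f$ if and only if
\[
\rho>m(\ell-\delta),\qquad\text{or}\qquad \rho=\ell-\delta,\ m=1\text{ and the privacy losses are unbounded}.
\]
In this case the solution is the value function and the feedback prices are optimal (Theorem \ref{thm:main}). The setting of \cite{BYH26} has $\ell=0$, so \eqref{eq:rho0} can be replaced there by $\rho>0$.

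Second, if $\rho<m(\ell-\delta)$, there is no $f$ for which the solution is unique. Either the value function $V$ is identically infinite and there is no solution, or every number in $[V(0),\infty)$ is the value at the origin of a solution (Theorem \ref{thm:continuum}). The second case occurs even for $f=0$. It follows that, when $\nu$ has all moments and solutions of any polynomial order are allowed, uniqueness holds exactly when $\ell\leq\delta$, whatever the discount rate (Corollary \ref{cor:poly}).

Third, the pricing problem can remain solvable after uniqueness is lost. Suppose that $f(x)/x^m\to K$ as $x\to+\infty$. We give an explicit $\Gamma(\ell)\in[0,\infty]$ such that $V$ is the smallest solution and its feedback prices are optimal if $K<\Gamma(\ell)$, while there is no solution if $K>\Gamma(\ell)$ (Theorems \ref{thm:verification} and \ref{thm:nonexistence}). In particular, if $K<0$, the verification theorem holds for every $\rho>0$ and every continuous intensity.

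For existence we stop purchases outside a bounded interval and combine the uniformization of \cite{L75} with the contraction argument of \cite{B65}. The description of the value as a smallest solution follows the pattern of \cite{B67} and \cite{ACPZ19}. For uniqueness we use the difference between a supersolution and a solution as a Lyapunov function. The main new step is the converse estimate in Lemma \ref{lem:growth}: when supply grows fast enough, the size of a supersolution at one point bounds its growth at $+\infty$. We can then place a reward far to the right and send it to infinity, keeping the value at the origin fixed. The limits resemble the intrinsic bubbles that \cite{FO91} found for a linear valuation equation. Non-uniqueness for the average-cost equation of a controlled diffusion is studied in \cite{A13}.

Section \ref{sec:formulation} sets up the problem. Section \ref{sec:minimal} constructs the smallest solution. Section \ref{sec:verification} proves the verification and uniqueness theorems, and Section \ref{sec:sharp} proves their converses. Section \ref{sec:example} applies the results to the specification used numerically in \cite{BYH26}.

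\section{Problem Formulation}\label{sec:formulation}

In this section we recall the model of \cite{BYH26}, state our assumptions and collect two preliminary lemmas. Fix $\rho,\delta,\sigma>0$ and write $\R_+=[0,\infty)$. We work on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ with the usual conditions. It carries an $\mathbb F$-Brownian motion $W$ and an independent $\mathbb F$-Poisson random measure $\mathcal N(dt,dy,dz)$ on $\R_+^3$ with compensator $dt\,\nu(dy)\,dz$, where $\nu$ is a probability measure.

$\bullet$ \textbf{Data acquisition:} Providers arrive at rate $\ldp(X_t)$, where $X_t$ is the data stock. A provider accepts the unit price $p_t$ if it covers a privacy loss with law $\mdp$, and then delivers a batch with law $\nu$. With $\mdp(p):=\mdp((0,p])$, the stock satisfies
\begin{align}\label{eq:state}
X_t=x-\delta\int_0^tX_s\,ds+\sigma W_t+\int_0^t\!\int_{\R_+^2}y\,{\bf1}_{\{z\leq\ldp(X_{s-})\mdp(p_s)\}}\,\mathcal N(ds,dy,dz).
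\end{align}
We put $\bar y:=\int y\,\nu(dy)$. The mean volume on offer per unit time is $\Lambda(x):=\bar y\,\ldp(x)$.

$\bullet$ \textbf{Data monetization:} Consumers arrive at rate $\lc(X_t)$. The product has quality $g(X_t)$, and the willingness to pay per unit of quality has law $\mc$. At the selling price $q$, the running profit of the platform is
\[
F(x,p,q):=\lc(x)\,q\,\mc\big([q/g(x),\infty)\big)-\Lambda(x)\,p\,\mdp(p)-\Phi(x),
\]
where $\Phi$ is the operating cost.

Fix $m\geq1$ and let $w(x):=(1+x^2)^{m/2}$. This function is convex, $w(x+y)\leq2^{m/2}w(x)w(y)$, and $w(\theta x)\geq\theta^mw(x)$ for $\theta\in[0,1]$. Let $\Gm$ be the space of continuous functions $v$ on $\R$ with $\|v\|_m:=\sup|v|/w<\infty$. The following assumption is in force throughout the paper.

\begin{assumption}\label{ASS}
\begin{enumerate}
\item[{\rm(i)}] The functions $\ldp,\lc:\R\to\R_+$ and $g:\R\to(0,\infty)$ are continuous.
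\item[{\rm(ii)}] The cost $\Phi$ is convex, and $\Phi$ and $\lc g$ belong to $\Gm$. Moreover, $0<\int y^m\nu(dy)<\infty$.
\item[{\rm(iii)}] The laws $\mdp$ and $\mc$ are probability measures on $(0,\infty)$, and $q\,\mc([q,\infty))\to0$ as $q\to\infty$.
\end{enumerate}
\end{assumption}

The growth of $\ldp$ is unrestricted. We measure it by
\[
\linf:=\liminf_{x\to+\infty}\frac{\Lambda(x)}{x},\qquad\lsup:=\limsup_{x\to+\infty}\frac{\Lambda(x)}{x},\qquad\text{and we set}\quad\lcr:=\delta+\frac{\rho}{m}.
\]

Let $\theta_j:=\inf\{t\geq0:|X_t|\geq j\}$. Before $\theta_j$ the jump rate is bounded, so only finitely many atoms of $\mathcal N$ matter in a bounded time interval. Solving from one atom to the next gives a unique strong solution of \eqref{eq:state} up to $\theta_\infty:=\lim_j\theta_j$. This applies to every predictable $p$, and also to every Borel feedback $p_t=p(X_{t-})$. Let $U_t:=xe^{-\delta t}+\sigma\int_0^te^{-\delta(t-s)}dW_s$ be the stock without purchases. If $T_i$ and $Y_i$ are the times and sizes of the purchases, then
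\begin{align}\label{eq:path}
X_t=U_t+\sum_{T_i\leq t}e^{-\delta(t-T_i)}Y_i .
\end{align}
In particular, $e^{\delta t}(X_t-U_t)$ is nonnegative and nondecreasing.

A predictable $\R_+^2$-valued process $(p,q)$ is \emph{admissible} at $x$, written $(p,q)\in\mathcal U(x)$, if $\theta_\infty=\infty$ a.s.\ and the expected discounted expenses are finite:
\begin{align}\label{eq:adm}
\E_x\int_0^\infty e^{-\rho t}\big(\Phi^+(X_t)+\Lambda(X_t)p_t\mdp(p_t)\big)dt<\infty.
\end{align}
The objective and the value function, both with values in $(-\infty,\infty]$, are
\[
J(x;p,q):=\E_x\int_0^\infty e^{-\rho t}F(X_t,p_t,q_t)\,dt,\qquad V(x):=\sup_{(p,q)\in\mathcal U(x)}J(x;p,q).
\]

\begin{remark}
Under the hypotheses of \cite{BYH26}, no strategy explodes, and a strategy violating \eqref{eq:adm} has $J=-\infty$. The optimal prices found below satisfy $p^*\leq Cw$ and $q^*\leq Cg$, so they meet the integrability requirement of that paper. Hence the two value functions agree in that setting.

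The moment condition in (ii) cannot be weakened. Suppose that $\bar y<\infty=\int y^m\nu(dy)$, $\ldp\not\equiv0$, $\Phi=0$ and $\lc g=w$. Offer a fixed price $p$ with $\mdp(p)>0$ until the first purchase, and sell at the revenue-maximizing price. The size $Y_1$ is independent of $(T_1,W)$, so \eqref{eq:path} gives $J=\infty$.
\end{remark}

The map $q\mapsto q\,\mc([q,\infty))$ is upper semicontinuous and vanishes at infinity. It therefore attains its maximum $r>0$ at some $\hat q$. The price $q^*(x):=\hat qg(x)$ maximizes $F(x,p,\cdot)$, and we call
\[
f:=r\lc g-\Phi\in\Gm
\]
the \emph{profit rate}. Every $f\in\Gm$ arises in this way: take $g=1$, $\Phi=\|f\|_mw$ and $\lc=(f+\Phi)/r$. The phrase ``for every $f\in\Gm$'' will mean for all $(\lc,g,\Phi)$ allowed by Assumption \ref{ASS}, the other data being fixed. Define
\begin{gather*}
\cL v(x):=\frac{\sigma^2}{2}v''(x)-\delta xv'(x),\qquad Dv(x):=\frac1{\bar y}\int_0^\infty\big(v(x+y)-v(x)\big)\nu(dy),\\
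H(z):=\sup_{p\geq0}\mdp(p)(z-p),\qquad\cI v(x):=\Lambda(x)H(Dv(x)).
\end{gather*}
The HJB equation of the problem is
\begin{align}\label{eq:HJB}
\rho v=\cL v+\cI v+f\quad\text{on }\R.
\end{align}
By dominated convergence, $D$ maps $\Gm$ into itself. Also, for $\varphi\in C^1(\R)$ and $d_\pm\in\R$,
\begin{align}\label{eq:Dasym}
\lim_{x\to\pm\infty}\frac{\varphi'(x)}{|x|^{m-1}}=d_\pm\quad\Longrightarrow\quad\lim_{x\to\pm\infty}\frac{D\varphi(x)}{|x|^{m-1}}=d_\pm,
\end{align}
because $|\varphi(x+y)-\varphi(x)|\leq C|x|^{m-1}y(1+y)^{m-1}$ for $|x|\geq1$. For $\varphi=w$ we have $d_\pm=\pm m$.

The next lemma provides the buying price without any regularity of $\mdp$.

\begin{lemma}\label{lem:H}
The function $H$ is nondecreasing and $1$-Lipschitz, $0\leq H(z)\leq z^+$, and $H(z)=0$ if and only if $z\leq p_0:=\inf\operatorname{supp}\mdp$. The supremum defining $H(z)$ has a smallest maximizer $\hat p(z)\in[0,z^+]$, and $\hat p$ is nondecreasing. Finally, $\sup_{z\geq0}(z-H(z))=\infty$ if and only if $\mdp$ has unbounded support.
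\end{lemma}

\begin{proof}
The function $H$ is a supremum of affine functions with slopes in $[0,1]$. The choice $p=0$ gives the value $0$, and a positive value is possible exactly when $\mdp(p)>0$ for some $p<z$. This proves the first sentence.

For $z\leq0$ we have $\hat p(z)=0$. For $z>0$, the map $p\mapsto\mdp(p)(z-p)$ is upper semicontinuous on $[0,z]$ and nonpositive beyond $z$, so $\hat p(z)$ exists. Let $z_1<z_2$ and $p_i=\hat p(z_i)$. Adding the two optimality inequalities gives $\mdp(p_2)\geq\mdp(p_1)$. If $p_2<p_1$, then equality holds, and $p_2$ is a smaller maximizer at $z_1$, which is impossible.

If $\mdp(P)=1$ for some $P$, then $z-H(z)\leq P$. Otherwise, for all $z,P\geq0$,
\[
z-H(z)=\inf_{p\geq0}\big\{(1-\mdp(p))z+\mdp(p)p\big\}\geq\min\big\{(1-\mdp(P))z,\ \mdp(P)P\big\},
\]
and we let $z\to\infty$ and then $P\to\infty$.
\end{proof}

Let $\Dm$ be the set of $v\in\Gm\cap C^1(\R)$ that are $C^2$ outside a finite set, at whose points $v''$ has finite one-sided limits. At these points $v''$ denotes the left limit. With this convention, $\cL v\leq0$ at every local maximum of $v$. It\^o's formula extends to $\Dm$ by mollification, since $X$ spends no time in a finite set. Put $\cA^p:=\cL+\Lambda\,\mdp(p)D$. For $v\in\Dm$ and a bounded stopping time $\tau\leq\theta_j$, we obtain
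\begin{align}\label{eq:dynkin}
v(x)=\E_x\Big[\int_0^\tau e^{-\rho t}(\rho v-\cA^{p_t}v)(X_t)\,dt+e^{-\rho\tau}v(X_\tau)\Big].
\end{align}
The stopped stochastic integrals are martingales because $v'$, $\ldp$ and $\int|v(\cdot+y)|\nu(dy)$ are locally bounded.

We also need some standard properties of the resolvent $R_\alpha\phi(x):=\E_x\int_0^\infty e^{-\alpha t}\phi(U_t)dt$, $\alpha>0$.

\begin{lemma}\label{lem:OU}
Let $u\in\Dm$.
\begin{enumerate}
\item[{\rm(i)}] Let $\phi$ be left-continuous, continuous except for finitely many jumps, and bounded in absolute value by a multiple of $w$. Then $R_\alpha\phi\in\Dm$ and $(\alpha-\cL)R_\alpha\phi=\phi$. If $(\alpha-\cL)u\geq\phi$, then $u\geq R_\alpha\phi$.
\item[{\rm(ii)}] If $u\geq0$ and $(\rho-\cL)u\geq0$ on $\R$, then $\max_{[-b,b]}u\leq C_b\min_{[-b,b]}u$ for every $b>0$, with $C_b$ independent of $u$.
\item[{\rm(iii)}] If $u\geq0$ and $(\rho-\cL)u\geq0$ on $[a,\infty)$, where $a>0$, then $x^{\rho/\delta}u(x)$ is nondecreasing on $[a,\infty)$.
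\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\sup_t\E_xw(U_t)\leq Cw(x)$, so $|R_\alpha\phi|\leq Cw$. On a bounded interval, solve the linear equation $(\alpha-\cL)h=\phi$ with the boundary values of $R_\alpha\phi$. It\^o's formula and the strong Markov property give $h=R_\alpha\phi$ there. The last assertion follows from \eqref{eq:dynkin} with $p=0$ and $\alpha$ in place of $\rho$, since $\E_x\sup_{t\leq T}w(U_t)$ grows at most polynomially in $T$.

(ii) Let $\tau_z$ be the hitting time of $z$ by $U$. The process $e^{-\rho t}u(U_t)$ is a nonnegative supermartingale, so
\begin{align}\label{eq:hit}
u(x)\geq u(z)\,\E_xe^{-\rho\tau_z}.
\end{align}
For $x,z\in[-b,b]$, the strong Markov property and symmetry give $\E_xe^{-\rho\tau_z}\geq\E_be^{-\rho\tau_{-b}}>0$.

(iii) Let $x>z\geq a$ and $\gamma=\rho/\delta$. The process $U$ stays in $[z,\infty)$ until $\tau_z$, so \eqref{eq:hit} still holds. On that half-line $x^{-\gamma}$ is bounded and $(\cL-\rho)x^{-\gamma}\geq0$. Hence $x^{-\gamma}\leq z^{-\gamma}\E_xe^{-\rho\tau_z}$, and $u(x)\geq(z/x)^\gamma u(z)$.
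\end{proof}

\section{Minimal Solution}\label{sec:minimal}

In this section we show that the value function solves \eqref{eq:HJB} as soon as a supersolution exists. The argument does not use the dynamic programming principle.

\begin{definition}
A \emph{solution} of \eqref{eq:HJB} is a function in $\Gm\cap C^2(\R)$ that satisfies the equation at every point. A \emph{supersolution} is a function $\Psi\in\Dm$ such that, for some $\varepsilon\geq0$,
\begin{align}\label{eq:super}
\rho\Psi\geq\cL\Psi+\cI\Psi+f+\varepsilon w\quad\text{on }\R.
\end{align}
It is \emph{strict} if one can take $\varepsilon>0$.
\end{definition}

By the definitions of $H$ and $f$, inequality \eqref{eq:super} implies
\begin{align}\label{eq:superF}
(\rho-\cA^p)\Psi\geq F(\cdot,p,q)+\varepsilon w\qquad\text{for all }p,q\geq0.
\end{align}
The usual transversality condition $e^{-\rho T}\E_xw(X_T)\to0$ is not available for all admissible strategies. We use \eqref{eq:path} and the convexity of the cost instead.

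\begin{lemma}\label{lem:upper}
If $\Psi\in\Dm$ satisfies \eqref{eq:super}, then $\Psi(x)\geq V(x)+\varepsilon w(x^+)/(\rho+m\delta)$ for all $x\in\R$.
\end{lemma}

\begin{proof}
Since $\cI\Psi\geq0$ and $f\geq-\Phi^+$, Lemma \ref{lem:OU}(i) gives $\Psi\geq-R_\rho\Phi^+$. Let $(p,q)\in\mathcal U(x)$ and $\tau_j:=j\wedge\theta_j$. By \eqref{eq:dynkin} and \eqref{eq:superF},
\[
\Psi(x)\geq\E_x\int_0^{\tau_j}e^{-\rho t}\big(F(X_t,p_t,q_t)+\varepsilon w(X_t)\big)dt-\E_x\big[e^{-\rho\tau_j}R_\rho\Phi^+(X_{\tau_j})\big].
\]
Let $X^{(j)}$ be obtained from \eqref{eq:path} by deleting the purchases after $\tau_j$. Then $U\leq X^{(j)}\leq X$. By the strong Markov property of $W$ and the convexity of $\Phi^+$, the last expectation equals
\[
\E_x\int_{\tau_j}^\infty e^{-\rho t}\Phi^+(X_t^{(j)})\,dt\leq\E_x\int_{\tau_j}^\infty e^{-\rho t}\big(\Phi^+(U_t)+\Phi^+(X_t)\big)dt.
\]
This tends to $0$ by \eqref{eq:adm}, because $\tau_j\uparrow\infty$. The discounted negative part of $F$ is integrable, also by \eqref{eq:adm}. Monotone convergence therefore gives
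\[
\Psi(x)\geq J(x;p,q)+\varepsilon\int_0^\infty e^{-\rho t}\E_xw(X_t)\,dt.
\]
The function $x\mapsto w(x^+)$ is convex and nondecreasing, so $\E_xw(X_t)\geq\E_xw(U_t^+)\geq w(e^{-\delta t}x^+)\geq e^{-m\delta t}w(x^+)$. It remains to take the supremum over $(p,q)$.
\end{proof}

We next allow purchases only while the stock lies in $(-n,n]$. Put $\cI_nv:={\bf1}_{(-n,n]}\cI v$.

\begin{lemma}\label{lem:trunc}
For $n\geq1$ and $\phi\in\Gm$, there is a function $v=S_n\phi\in\Dm$ such that
\begin{align}\label{eq:trunc}
\rho v=\cL v+\cI_nv+\phi
\end{align}
and $v-R_\rho\phi$ is bounded and nonnegative. Moreover, $\|S_n\phi-S_n\tilde\phi\|_\infty\leq\|\phi-\tilde\phi\|_\infty/\rho$ for $\tilde\phi\in\Gm$, and $S_nf\leq V$.
\end{lemma}

\begin{proof}
Let $\kappa:=\max_{[-n,n]}\ldp$ and $Qv:=\kappa v+\cI_nv$. If $v\leq u$, then $Dv-Du\leq(u-v)/\bar y$, and Lemma \ref{lem:H} gives $Qv\leq Qu$. Also $Q(u+M)=Qu+\kappa M$ for a constant $M$. Hence $\mathcal Tv:=R_{\rho+\kappa}(Qv+\phi)$ satisfies
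\begin{align}\label{eq:contr}
v\leq u+M\quad\Longrightarrow\quad\mathcal Tv\leq\mathcal Tu+\frac{\kappa}{\rho+\kappa}M .
\end{align}
Since $R_{\rho+\kappa}(\kappa R_\rho\phi+\phi)=R_\rho\phi$ and $\cI_nv$ is bounded, $\mathcal T$ maps $R_\rho\phi+C_b(\R)$ into itself. By \eqref{eq:contr} it is a contraction for the uniform distance. By Lemma \ref{lem:OU}(i), its fixed point $v$ belongs to $\Dm$, solves \eqref{eq:trunc} and satisfies $v\geq R_\rho\phi$.

Suppose that $u\in\Dm$ and $\rho u\geq\cL u+\cI_nu+\phi$. Lemma \ref{lem:OU}(i) gives $u\geq R_\rho\phi$ and $u\geq\mathcal Tu$. So $M:=\sup(v-u)$ is finite, and \eqref{eq:contr} gives $M\leq\kappa M/(\rho+\kappa)$. Thus $v\leq u$. Taking $u=S_n\tilde\phi+\|\phi-\tilde\phi\|_\infty/\rho$ and using symmetry proves the Lipschitz bound.

Now let $v=S_nf$, and use the feedback prices $p={\bf1}_{(-n,n]}\,\hat p(Dv)$ and $q^*$. The payment rate is bounded. By \eqref{eq:path}, $X-U$ is dominated by a compound Poisson process with rate $\kappa$ and jump law $\nu$. Hence $\E_x\sup_{t\leq T}w(X_t)$ grows at most polynomially in $T$, and the strategy is admissible. For these prices $(\rho-\cA^p)v=F(\cdot,p,q^*)$. Passing to the limit in \eqref{eq:dynkin} gives $v(x)=J(x;p,q^*)\leq V(x)$.
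\end{proof}

\begin{lemma}\label{lem:compact}
Let $v_n\in\Dm$ with $\sup_n\|v_n\|_m<\infty$. Suppose that, on each bounded interval, $v_n$ satisfies \eqref{eq:HJB} for all large $n$. Then a subsequence converges locally uniformly to a solution.
\end{lemma}

\begin{proof}
Fix a bounded interval containing $[0,1]$. The functions $Dv_n$ are uniformly bounded on it, and hence so are the $\cL v_n$ for large $n$. By the mean value theorem, $|v_n'|\leq C$ at some point of $[0,1]$. The identity
\[
\big(e^{-\delta x^2/\sigma^2}v_n'\big)'=2\sigma^{-2}e^{-\delta x^2/\sigma^2}\cL v_n
\]
then bounds $v_n'$, and hence $v_n''$, on the interval. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1_{\rm loc}(\R)$ to some $v\in\Gm$. For each $b$, the quantity $\sup_{|x|\leq b}|v_n(x+y)-v(x+y)|$ tends to $0$ and is at most $C_bw(y)$. Thus $Dv_n\to Dv$ locally uniformly. By the equation, $v_n''$ also converges locally uniformly, so $v$ is a solution.
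\end{proof}

These lemmas give the main result of this section.

\begin{theorem}\label{thm:minimal}
Let Assumption \ref{ASS} hold. If \eqref{eq:HJB} has a supersolution, then $V$ is a solution, and $V$ lies below every supersolution.
\end{theorem}

\begin{proof}
For any supersolution $\Psi$, Lemmas \ref{lem:upper} and \ref{lem:trunc} give $R_\rho f\leq S_nf\leq V\leq\Psi$. By Lemma \ref{lem:compact}, a subsequence of $(S_nf)$ converges to a solution $v\leq V$. Lemma \ref{lem:upper} gives $v\geq V$.
\end{proof}

\section{Classical Solution and Verification Result}\label{sec:verification}

This section gives sufficient conditions for optimality and uniqueness. The first lemma shows that a strict supersolution controls the state under the feedback of any solution lying far enough below it.

\begin{lemma}\label{lem:verify}
Let $v$ be a solution and $\Psi$ a strict supersolution. Suppose that $\Psi(x)-v(x)\geq c\,w(x^+)$ on $\R$ for some $c>0$. Then the strategy $p_t=\hat p(Dv(X_{t-}))$, $q_t=q^*(X_{t-})$ is admissible at every $x$, and $v(x)=J(x;p,q)=V(x)$.
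\end{lemma}

\begin{proof}
The feedback is Borel by Lemma \ref{lem:H}, so $X$ is defined up to $\theta_\infty$. For these prices $(\rho-\cA^p)v=F(\cdot,p,q)$. By \eqref{eq:superF}, the function $\psi:=\Psi-v$ satisfies $(\rho-\cA^p)\psi\geq\varepsilon w$. With $\tau=T\wedge\theta_j$, formula \eqref{eq:dynkin} yields
\begin{align}\label{eq:lyap}
c\,e^{-\rho T}\E_xw(X_\tau^+)+\varepsilon\,\E_x\int_0^\tau e^{-\rho t}w(X_t)\,dt\leq\psi(x).
\end{align}
Let $U_T^*:=\sup_{t\leq T}|U_t|$. Since $e^{\delta t}(X_t-U_t)$ is nonnegative and nondecreasing,
\[
\sup_{t\leq\tau}|X_t|\leq U_T^*+e^{\delta T}(X_\tau^++U_T^*).
\]
Hence $\E_x\sup_{t\leq T\wedge\theta_j}w(X_t)\leq C_{T,x}$ for all $j$. In particular $\mathbb P(\theta_j\leq T)\leq C_{T,x}/w(j)$, so $\theta_\infty=\infty$ a.s. Monotone convergence and \eqref{eq:lyap} now give
\begin{align}\label{eq:mom}
\E_x\sup_{t\leq T}w(X_t)<\infty\quad\text{for all }T,\qquad\int_0^\infty e^{-\rho t}\E_xw(X_t)\,dt<\infty.
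\end{align}
Formula \eqref{eq:dynkin} for $v$ reads
\[
v(x)+\E_x\int_0^\tau e^{-\rho t}\Lambda(X_t)p_t\mdp(p_t)\,dt=\E_x\Big[\int_0^\tau e^{-\rho t}f(X_t)\,dt+e^{-\rho\tau}v(X_\tau)\Big].
\]
Let $j\to\infty$, using monotone convergence on the left and \eqref{eq:mom} on the right. Then let $T\to\infty$ along a sequence with $e^{-\rho T}\E_xw(X_T)\to0$, which exists by \eqref{eq:mom}. The right side has a finite limit, and $\Phi^+\leq Cw$, so \eqref{eq:adm} holds and $v(x)=J(x;p,q)\leq V(x)$. Lemma \ref{lem:upper} gives the reverse inequality.
\end{proof}

To construct supersolutions we try the functions $Ax^m$. Let $H_1:=H$, and let $H_m(A):=mA$ for $m>1$. With the convention $\infty\cdot0=0$, define
\begin{align}\label{eq:Gamma}
\Gamma(\ell):=\sup_{A\geq0}\big\{(\rho+m\delta)A-\ell H_m(A)\big\}\in[0,\infty],\qquad\ell\in[0,\infty].
\end{align}
For $m>1$, $\Gamma(\ell)$ equals $\infty$ if $\ell<\lcr$, and $0$ otherwise. For $m=1$ and $\ell<\lcr$, it equals $\infty$ because $H(A)\leq A$. For $m=1$ and $\ell>\lcr$, choose $p$ with $\ell\mdp(p)\geq\lcr$. Then $\ell H(A)\geq\lcr(A-p)$, so $\Gamma(\ell)\leq\lcr p$. The case $m=1$, $\ell=\lcr$ is settled by the last assertion of Lemma \ref{lem:H}. Altogether,
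\begin{align}\label{eq:Gammainf}
\Gamma(\ell)=\infty\iff\ell<\lcr,\ \text{ or }\ \ell=\lcr,\ m=1\text{ and }\operatorname{supp}\mdp\text{ is unbounded}.
\end{align}

\begin{lemma}\label{lem:super}
If $\limsup_{x\to+\infty}f(x)/x^m<\Gamma(\lsup)$, then \eqref{eq:HJB} has a strict supersolution. If the upper limit is negative, the supersolution can be taken constant on $[1,\infty)$.
\end{lemma}

\begin{proof}
Choose $A\geq0$ with $(\rho+m\delta)A-\lsup H_m(A)>\limsup_{x\to+\infty}f(x)/x^m$, taking $A=0$ if the upper limit is negative. Choose $A'$ with $(\rho+m\delta)A'>\|f\|_m$. Let $\Psi_0\in C^2(\R)$ equal $Ax^m$ on $[1,\infty)$ and $A'|x|^m$ on $(-\infty,-1]$. Then $(\rho-\cL)\Psi_0/|x|^m$ tends to $(\rho+m\delta)A$ at $+\infty$ and to $(\rho+m\delta)A'$ at $-\infty$.

By \eqref{eq:Dasym}, $D\Psi_0<0$ near $-\infty$, so $\cI\Psi_0=0$ there. On $[1,\infty)$ we have $\cI\Psi_0=\Lambda H(A)$ if $m=1$. If $m>1$, we have $\cI\Psi_0\leq\Lambda D\Psi_0$ there, where $D\Psi_0/x^{m-1}\to mA$, and $D\Psi_0=0$ if $A=0$. In every case, including $\lsup=\infty$,
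\[
\limsup_{x\to+\infty}\cI\Psi_0(x)/x^m\leq\lsup H_m(A).
\]
Therefore $\liminf_{|x|\to\infty}(\rho\Psi_0-\cL\Psi_0-\cI\Psi_0-f)/w>0$. Adding a large constant to $\Psi_0$ gives a strict supersolution.
\end{proof}

\begin{theorem}[Verification result]\label{thm:verification}
Let Assumption \ref{ASS} hold, and suppose that
\[
\limsup_{x\to+\infty}f(x)/x^m<\Gamma(\lsup).
\]
Then $V$ is the smallest solution of \eqref{eq:HJB}, and the feedback prices
\begin{align}\label{eq:feedback}
p^*(x)=\hat p(DV(x)),\qquad q^*(x)=\hat qg(x)
\end{align}
are admissible and optimal at every initial state. If the upper limit is negative, this holds for every $\rho>0$ and every continuous $\ldp\geq0$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:super} provides a strict supersolution $\Psi$, so $V$ is the smallest solution by Theorem \ref{thm:minimal}. By Lemma \ref{lem:upper}, the pair $(V,\Psi)$ satisfies the hypothesis of Lemma \ref{lem:verify}. The last assertion holds because $\Gamma\geq0$.
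\end{proof}

The next theorem shows that, for any continuous intensity, existence for all profit rates implies uniqueness.

\begin{theorem}\label{thm:unique}
Let Assumption \ref{ASS} hold. Suppose that, for each $K>0$, equation \eqref{eq:HJB} with $f=Kw$ has a supersolution. Then, for every $f\in\Gm$, the value function is the only solution and the prices \eqref{eq:feedback} are admissible and optimal. The hypothesis holds if $\Gamma(\lsup)=\infty$, and in particular if $\rho>m(\lsup-\delta)$.
\end{theorem}

\begin{proof}
Let $\Psi_K$ be a supersolution for $Kw$. Lemma \ref{lem:OU}(i) and Jensen's inequality give $\Psi_K\geq KR_\rho w\geq Kw/(\rho+m\delta)$. Fix $f\in\Gm$. For $K>\|f\|_m$, the function $\Psi_K$ is a strict supersolution for $f$, so $V$ is a solution by Theorem \ref{thm:minimal}. If $v$ is any solution, then $\Psi_K-v\geq w$ for large $K$. Lemma \ref{lem:verify} shows that $v=V$ and that its feedback is admissible and optimal. The last assertion follows from Lemma \ref{lem:super} and \eqref{eq:Gammainf}.
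\end{proof}

\section{Sharpness of the Threshold}\label{sec:sharp}

We now prove the converse statements. They rest on a growth estimate, in which the barrier is cut off at twice the point of interest. Because of the cut-off, the constants do not depend on any global bound for the function being estimated.

\begin{lemma}\label{lem:growth}
Let $k,\alpha,\beta>0$ satisfy $k(\beta-\delta)>\alpha$, and put $\cB u:=\cL u+\beta xDu-\alpha u$. There are constants $a_0\geq1$ and $C_0$, depending only on $k,\alpha,\beta,\rho,\delta,\sigma,\nu$, with the following property. Let $a\geq a_0$, $b\geq2a$ and $G\geq0$. If $u\in\Dm$ satisfies
\[
u\geq0\ \text{ and }\ (\rho-\cL)u\geq0\ \text{ on }[a,\infty),\qquad\cB u\leq Gx^k\ \text{ on }(a,b),
\]
then $u(b)\leq C_0\big(G+u(2a)\big)b^k$.
\end{lemma}

\begin{proof}
Define $\varphi(x):=x^k-a^k$ on $[a,2b]$ and $\varphi:=0$ on $(2b,\infty)$. Let $x\in(a,b)$. A jump $y\leq x$ ends in $[a,2b]$, and a jump $y>x$ lowers $\varphi$ by at most $x^k$. Hence
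\[
\frac{\cB\varphi(x)}{x^k}\geq\frac{\sigma^2k(k-1)}{2x^2}-k\delta-\alpha+\frac{\beta}{\bar y}\Big(\int_{[0,x]}x\big((1+y/x)^k-1\big)\nu(dy)-x\,\nu((x,\infty))\Big).
\]
The right side does not depend on $a$ or $b$. Since $\bar y<\infty$, we have $x\,\nu((x,\infty))\to0$. By Fatou's lemma, the lower limit of the right side as $x\to\infty$ is at least $2\eta:=k(\beta-\delta)-\alpha>0$. Choose $a_0\geq1$ so that it is at least $\eta$ for $x\geq a_0$. Then $\cB\varphi\geq\eta x^k$ on $(a,b)$.

Let $M:=2^{-k-\rho/\delta}u(b)/b^k$ and $d:=u-M\varphi$. By Lemma \ref{lem:OU}(iii), on $[b,2b]$ we have
\[
u\geq2^{-\rho/\delta}u(b)=M(2b)^k\geq M\varphi.
\]
Thus $d\geq0$ at $a$ and on $[b,\infty)$. Suppose that $M>G/\eta$, so that $\cB d<0$ on $(a,b)$. If $d$ took a negative value, it would attain its minimum over $[a,\infty)$ at a point of $(a,b)$. At that point $\cL d\geq0$, $Dd\geq0$ and $-\alpha d>0$, a contradiction. Hence $d(2a)\geq0$, which gives $u(2a)\geq M(2^k-1)$. In either case $M\leq G/\eta+u(2a)/(2^k-1)$, and the lemma follows.
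\end{proof}

The operator $\cB$ is linked to \eqref{eq:HJB} through a fixed buying price. If $0<\beta<\linf\,\mdp(p)$, then for all large $x$,
\begin{align}\label{eq:fixedprice}
\Lambda(x)H(z)\geq\Lambda(x)\mdp(p)(z-p)^+\geq\beta x(z-p)\qquad\text{for all }z\in\R.
\end{align}
Such a price $p$ exists whenever $0<\beta<\linf$.

\begin{theorem}\label{thm:continuum}
Let Assumption \ref{ASS} hold, and suppose that $\rho<m(\linf-\delta)$, where $\linf=\infty$ is allowed. For every $f\in\Gm$, exactly one of the following holds.
\begin{enumerate}
\item[{\rm(i)}] $V\equiv\infty$, and \eqref{eq:HJB} has no solution.
\item[{\rm(ii)}] $V$ is the smallest solution, and for every $c\geq V(0)$ there is a solution $v$ with $v(0)=c$.
\end{enumerate}
If $f$ is bounded above, then {\rm(ii)} holds.
\end{theorem}

\begin{proof}
Let $c_0:=\sup_nS_nf(0)$. Suppose that $c_0=\infty$. Lemma \ref{lem:OU}(ii), applied to $S_nf-R_\rho f$, shows that $\sup_nS_nf(x)=\infty$ for every $x$. Then $V\equiv\infty$ by Lemma \ref{lem:trunc}, and Lemma \ref{lem:upper} excludes all supersolutions. This is (i). It cannot occur if $f$ is bounded above, because the constant $\sup f/\rho$ is then a supersolution. From now on let $c_0<\infty$, and fix $c\geq c_0$.

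{\it Step 1: a distant reward.} For $n\geq2$, let $\chi_n(x):=(1-|x-n+1|)^+$, which vanishes outside $[n-2,n]$. By Lemma \ref{lem:trunc}, the map $t\mapsto S_n(f+t\chi_n)(0)$ is continuous on $\R_+$. It is at most $c$ at $t=0$, and it is at least $R_\rho f(0)+tR_\rho\chi_n(0)$, where $R_\rho\chi_n(0)>0$. We can therefore choose $t_n\geq0$ such that
\[
v_n:=S_n(f+t_n\chi_n)\quad\text{satisfies}\quad v_n(0)=c.
\]
For each $n$, the function $v_n-R_\rho f$ is nonnegative and bounded. We shall show that $\sup_n\|v_n\|_m<\infty$.

{\it Step 2: a bound up to $n$.} Since $(\rho-\cL)w/w\to\rho+m\delta$ as $|x|\to\infty$, there are $A,B>0$ such that $h:=Aw+B$ satisfies
\[
(\rho-\cL)h\geq|f|,\qquad h\geq w+|R_\rho f|.
\]
Then $u_n:=v_n+h$ is nonnegative, $(\rho-\cL)u_n\geq0$ on $\R$, and $u_n(0)=c+h(0)$. By Lemma \ref{lem:OU}(ii), the $u_n$ are uniformly bounded on each bounded interval.

Choose $\beta\in(\lcr,\linf)$, $k=m$ and $\alpha=\rho$ in Lemma \ref{lem:growth}. Choose $p$ and $a\geq a_0$ such that \eqref{eq:fixedprice} holds for $x\geq a$. On $(a,n)$, equation \eqref{eq:trunc} and $t_n\chi_n\geq0$ give $\cB v_n\leq\beta px-f$. Also $\cB h\leq\beta xDh\leq Cx^m$ for $x\geq1$, by \eqref{eq:Dasym}. Thus $\cB u_n\leq Gx^m$ on $(a,n)$, with $G$ independent of $n$. Lemma \ref{lem:growth} gives $u_n(b)\leq Cb^m$ for $2a\leq b\leq n$, with $C$ independent of $n$.

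By \eqref{eq:Dasym}, there is $x_0>0$ with $Dh\leq0$ on $(-\infty,-x_0]$. The bounds just obtained provide $N\geq1$, independent of $n$, such that $v_n\leq Nh$ on $[-x_0,n]$.

{\it Step 3: a bound on $\R$.} For fixed $n$, the function $v_n-Nh$ tends to $-\infty$ as $|x|\to\infty$. Suppose that its maximum is positive. It is then attained at some $x\notin[-x_0,n]$, where $\chi_n(x)=0$. We also have $\cI_nv_n(x)=0$. For $x>n$ this is the definition of $\cI_n$, and for $x<-x_0$ it holds because $Dv_n(x)\leq NDh(x)\leq0$. Consequently
\[
0<(\rho-\cL)(v_n-Nh)(x)\leq f(x)-N|f(x)|\leq0,
\]
a contradiction. Hence $R_\rho f\leq v_n\leq Nh$ on $\R$ for all $n$.

{\it Step 4: the limit.} The function $v_n$ satisfies \eqref{eq:HJB} on $(-n,n-2)$. Lemma \ref{lem:compact} gives a solution $v$ with $v(0)=c$. By Theorem \ref{thm:minimal}, $V$ is the smallest solution. Since $c\geq c_0$ was arbitrary and $c_0\leq V(0)$, this proves (ii).
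\end{proof}

The next theorem shows that the constant $\Gamma$ in Theorem \ref{thm:verification} cannot be increased when $\linf=\lsup$. It also covers the critical discount rate.

\begin{theorem}\label{thm:nonexistence}
Let Assumption \ref{ASS} hold. If $K:=\liminf_{x\to+\infty}f(x)/x^m>\Gamma(\linf)$, then \eqref{eq:HJB} has no solution.
\end{theorem}

\begin{proof}
We have $0\leq\Gamma(\linf)<K<\infty$, so $\linf\geq\lcr$ by \eqref{eq:Gammainf}. We first find $K_1<K$ such that, for every $\beta\in(0,\lcr)$ and all large $x$,
\begin{align}\label{eq:K1}
\Lambda(x)H(z)\geq\beta xz-K_1x^m\qquad\text{for all }z\in\R.
\end{align}
There are three cases.
\begin{itemize}
\item If $m>1$, take $K_1=K/2$ and use \eqref{eq:fixedprice}.
\item If $m=1$ and $\linf=\infty$, then $\Gamma(\linf)=\lcr p_0$ by Lemma \ref{lem:H}. Choose $p>p_0$ with $K_1:=\lcr p<K$, and use \eqref{eq:fixedprice}.
\item If $m=1$ and $\linf<\infty$, take $K_1=\Gamma(\linf)$. Then $\linf H(z)\geq\lcr z-K_1$, by \eqref{eq:Gamma} for $z\geq0$ and trivially for $z<0$. Since $\Lambda(x)\geq(\beta/\lcr)\linf x$ for large $x$, we get \eqref{eq:K1}.
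\end{itemize}

Suppose that $v$ is a solution. Then $v\geq R_\rho f$ by Lemma \ref{lem:OU}(i). Write $U_t=xe^{-\delta t}+U_t^0$. For $x\geq1$ we have $|f(U_t)|/x^m\leq Cw(U_t^0)$, so Fatou's lemma gives
\begin{align}\label{eq:vlower}
\liminf_{x\to+\infty}\frac{v(x)}{x^m}\geq\frac{K}{\rho+m\delta}>0.
\end{align}
In particular, $v\geq0$ and $(\rho-\cL)v\geq f\geq0$ for large $x$.

Choose $\eta\in(0,\rho)$ with $\eta\|v\|_m<K-K_1$, and put $\alpha:=\rho-\eta$. Since $m(\lcr-\delta)=\rho>\alpha$, there are $k\in(0,m)$ and $\beta\in(0,\lcr)$ with $k(\beta-\delta)>\alpha$. By \eqref{eq:HJB} and \eqref{eq:K1}, for all large $x$,
\[
\cL v+\beta xDv-\alpha v\leq\eta v+K_1x^m-f\leq0.
\]
Lemma \ref{lem:growth}, with $G=0$ and $a$ large, gives $v(b)=O(b^k)$ as $b\to\infty$. This contradicts \eqref{eq:vlower}.
\end{proof}

We can now state the main theorem.

\begin{theorem}[Sharp threshold]\label{thm:main}
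Let Assumption \ref{ASS} hold, and suppose that the limit $\ell=\lim_{x\to+\infty}\bar y\,\ldp(x)/x$ exists in $[0,\infty]$. The following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] For every $f\in\Gm$, equation \eqref{eq:HJB} has a solution in $\Gm\cap C^2(\R)$.
\item[{\rm(b)}] For every $f\in\Gm$, the value function is the unique solution of \eqref{eq:HJB} in $\Gm\cap C^2(\R)$, and the prices \eqref{eq:feedback} are admissible and optimal.
\item[{\rm(c)}] Either $\rho>m(\ell-\delta)$, or $\rho=\ell-\delta$, $m=1$ and $\mdp$ has unbounded support.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:Gammainf}, (c) is equivalent to $\Gamma(\ell)=\infty$. So (c) implies (b) by Theorem \ref{thm:unique}, and (b) clearly implies (a). If (c) fails, Theorem \ref{thm:nonexistence} with $f=(\Gamma(\ell)+1)w$ shows that (a) fails.
\end{proof}

If the order of growth is not prescribed, the discount rate drops out of the criterion.

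\begin{corollary}\label{cor:poly}
Let Assumption \ref{ASS} hold, let $\nu$ have moments of all orders, and let $\rho>0$ be arbitrary. If $\lsup\leq\delta$, then $V$ is the only $C^2$ function of polynomial growth that satisfies \eqref{eq:HJB}. If $\linf>\delta$, then there is either no such function or a continuum of them.
\end{corollary}

\begin{proof}
Assumption \ref{ASS} remains true when $m$ is increased, and $V$ does not depend on $m$. In the first case Theorem \ref{thm:unique} applies for every larger $m$. In the second, Theorem \ref{thm:continuum} applies for all sufficiently large $m$.
\end{proof}

\begin{remark}
If $\linf<\lsup$, statements (a) and (b) are still equivalent by Theorem \ref{thm:unique}. They hold for $\rho>m(\lsup-\delta)$ and fail for $\rho<m(\linf-\delta)$. We do not locate the threshold between these two values. We also leave open whether an optimal strategy exists in the borderline case $\lim_{x\to+\infty}f(x)/x^m=\Gamma(\ell)$.
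\end{remark}

\section{Examples}\label{sec:example}

This section applies the results to the specification in Section 5 of \cite{BYH26}. The computations reported there show the buying price falling to zero at a finite stock. We first prove that this happens under a simple condition on $f$, for every discount rate and every continuous intensity.

\begin{proposition}\label{prop:stop}
Let Assumption \ref{ASS} hold. Suppose that $\limsup_{x\to+\infty}f(x)/x^m<0$ and that $f$ is nonincreasing on some half-line $[x_0,\infty)$. Then there is $x_1$ such that $V$ is nonincreasing and $p^*=0$ on $[x_1,\infty)$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:verification}, $V$ is a solution. By Lemmas \ref{lem:super} and \ref{lem:upper}, $V(x)\to-\infty$ as $x\to+\infty$. Choose $x_1>x_0$ with $V<V(x_0)$ on $[x_1,\infty)$. Suppose that $x_1\leq x<x'$ and $V(x)<V(x')$. The minimum of $V$ over $[x_0,x']$ is then attained at an interior point $a$, and \eqref{eq:HJB} gives $\rho V(a)\geq f(a)$. The maximum of $V$ over $[a,\infty)$ is attained at some $b>a$ with $V(b)>V(a)$. There $\cL V(b)\leq0$ and $DV(b)\leq0$, so
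\[
\rho V(b)\leq f(b)\leq f(a)\leq\rho V(a),
\]
a contradiction. Hence $V$ is nonincreasing on $[x_1,\infty)$. On this half-line $DV\leq0$, and therefore $p^*=0$.
\end{proof}

Let $\mdp$ and $\mc$ be exponential with rates $\alpha_1$ and $\alpha_2$, so that $r=1/(e\alpha_2)$. Let $\nu$ have all moments, and take
\begin{gather*}
\ldp(x)=\min\{M^{\rm dp},L^{\rm dp}x^++l^{\rm dp}\},\qquad\lc(x)=L^{\rm c}x^++l^{\rm c},\\
g(x)=\bar g\Big(1-\frac{1-\epsilon}{1+k_1x^+}\Big),\qquad\Phi(x)=\phi_0+\phi_1x+\phi_2x^2.
\end{gather*}
Here $\epsilon\in(0,1)$ and the other constants are positive, except that we also allow $\phi_2=0$ and $M^{\rm dp}=\infty$. With a finite cap $M^{\rm dp}$ we have $\ell=0$, so Theorem \ref{thm:main}(b) holds for every $\rho>0$. We now remove the cap, which gives $\ell=\bar yL^{\rm dp}$.

$\bullet$ \textbf{Quadratic cost:} Let $\phi_2>0$ and $m=2$. Then $f(x)/x^2\to-\phi_2$ and $f'(x)\to-\infty$ as $x\to+\infty$. For all parameter values, Theorem \ref{thm:verification} and Proposition \ref{prop:stop} show that $V$ is a classical solution, that the prices \eqref{eq:feedback} are optimal, and that purchases stop at a finite stock. The value function is the only solution of at most quadratic growth if $\rho>2(\ell-\delta)$, and it is the smallest of a continuum if $\rho<2(\ell-\delta)$.

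For the values $\rho=3$, $\delta=0.1$ and $L^{\rm dp}=1$ used in \cite{BYH26}, the change occurs at the mean batch size $\bar y=1.6$. Among solutions of arbitrary polynomial growth, uniqueness is lost as soon as $\bar y>0.1$.

$\bullet$ \textbf{Linear cost:} Let $\phi_2=0$ and $m=1$. Then $f(x)/x\to K:=L^{\rm c}\bar g/(e\alpha_2)-\phi_1$ as $x\to+\infty$. The exponential law has unbounded support, so Theorem \ref{thm:main}(b) holds for $\ell\leq\rho+\delta$, including the endpoint.

Let $\ell>\rho+\delta$. In terms of the acceptance probability $\theta=\mdp(p)$,
\[
H(z)=\sup_{0\leq\theta<1}\{\theta z-\pi(\theta)\},\qquad\pi(\theta):=-\frac{\theta\log(1-\theta)}{\alpha_1}.
\]
The function $\pi$ is convex and increasing, so $\sup_{A\geq0}\{\theta A-H(A)\}=\pi(\theta)$, with the supremum attained at $A=\pi'(\theta)$. Taking $\theta=(\rho+\delta)/\ell$ gives
\[
\Gamma(\ell)=\frac{\rho+\delta}{\alpha_1}\log\frac{\ell}{\ell-\rho-\delta}.
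\]
For a large stock, this is the payment rate per unit of stock needed to make the mean stock grow at rate $\rho$. If the margin $K$ is below it, then $V$ is the smallest of a continuum of solutions and the prices \eqref{eq:feedback} are optimal, by Theorems \ref{thm:verification} and \ref{thm:continuum}. If $K$ is above it, then $V\equiv\infty$, by Theorems \ref{thm:continuum} and \ref{thm:nonexistence}.

\end{document}
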